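\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Emergent memory in noiseless networks of inertial rotators:\\
a lower bound for mean-field closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Collective excitability in adaptive networks of phase oscillators can be explained by a few exact mean-field equations, and a similar description has been sought for rotators with inertia. Here the size of such a description is bounded for noiseless rotators in the thermodynamic limit, with any frequency density. A closure is a system of ordinary differential equations that is driven by the common field acting on the rotators and predicts their degree of synchronization. For every mass $m>0$ and every $h>0$, a closure with a fixed error below $1/2$, for all fields of amplitude at most $h$ and large duration $T$, needs at least $cT/\ln^4T$ variables. A constant prediction attains the error $1/2$, and $O(T)$ variables suffice when $4mh\le1$. Without inertia the number of variables stays bounded as $T$ grows. Moreover, if the adaptive feedback is weak or slow enough, an arbitrarily weak external field of long duration can make the inertial network synchronize almost completely, at a prescribed time after the field is removed.
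\end{abstract}

\maketitle

\paragraph*{Introduction}
Much of the theory of large populations of rotators \cite{kuramoto,acebron} rests on replacing them by a few macroscopic variables. For the Kuramoto model (KM) with Lorentzian frequencies this replacement is exact \cite{oa,martens}, and other densities can be approximated by rational ones \cite{klinshov}. The reduced equations hold for any time dependence of the field acting on the units, so they can be combined with any feedback law or stimulus.

Ciszak, Marino, Torcini and Olmi \cite{cmto} used this property to explain how slow adaptation of the coupling turns a bimodal KM into an excitable, bursting system with three degrees of freedom. They also found excitability and bursts in the Kuramoto model with inertia (KMI) \cite{tanaka}, for which no exact reduction is available. They proposed to look for a low dimensional description by means of circular cumulants \cite{tyulkina,goldobin}. The question returns in \cite{canard}, and excitation thresholds of finite inertial networks are measured in \cite{paolini}. Approximate reductions of the KMI exist \cite{ji,goldobin}, but we know of no published bound on what all such reductions can achieve.

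The obstruction studied below is phase memory. The closest earlier work is that of Ott, Platig, Antonsen and Girvan \cite{echo}, who showed that two kicks produce an echo which the reduced equation of \cite{oa} does not describe. Their kicks must contain higher harmonics of the phase, which the Kuramoto field lacks, and their observation concerns one particular reduced equation. Storing information in echoes goes back to magnetic resonance \cite{spin}. Steering oscillators by a common input has been studied for finite ensembles \cite{li} and for phase distributions \cite{monga}.

Here we consider an infinite noiseless population with any positive mass. We show that a differential system which tracks its response to all fields of a given amplitude for a time $T$, with a fixed error below $1/2$, has dimension at least of order $T/\ln^4T$. In the overdamped range this is optimal up to the logarithm, and a direct simulation of $O(T)$ rotators is nearly the smallest possible model. The proof writes many real numbers into the phases and reads them back in one collective event. It ends with a Borsuk--Ulam argument of the kind used for nonlinear widths \cite{dhm}. Finally we close the adaptive loop. For weak or sufficiently slow feedback, we show that there is no amplitude threshold for external fields of unrestricted duration.

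\paragraph*{The model}
The rotators and their coupling strength $S$ evolve according to
\begin{subequations}\label{net}
\begin{align}
m\ddot\theta+\dot\theta&=\omega+\im\big[H(t)e^{-i\theta}\big],\label{rot}\\
H=SZ+I,\qquad \dot S&=\varepsilon\,[-S+K-\alpha R],\label{loop}
\end{align}
\end{subequations}
where $Z=\langle e^{i\theta}\rangle$, $R=|Z|$, $K,\varepsilon>0$ and $\alpha\ge0$. The brackets average over the initial conditions and over an arbitrary probability density $g(\omega)$. For $I=0$ this is the thermodynamic limit of the network of \cite{cmto}. The network is \emph{at rest} if $\theta$ is uniform and independent of $\omega$, $\dot\theta=\omega$ and $S=K$. The stimulus $I(t)$ is a complex external field common to all units. It replaces the kicks of $S$ used in \cite{cmto}, which cannot synchronize an infinite network at rest. All fields are piecewise continuous.

Starting from rest one has $K-\alpha\le S\le K$ and $|\dot\theta-\omega|\le\sup|H|$. If $m>0$ and $\dot\theta(t_0)=\omega$, then
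\begin{equation}\label{duh}
\theta(t)-\omega t=\theta(t_0)-\omega t_0+\int_{t_0}^t\big(1-e^{-(t-s)/m}\big)\im\big[H(s)e^{-i\theta(s)}\big]ds .
\end{equation}
The phase is thus a Lipschitz function of $H$ on bounded time intervals, uniformly in $\omega$. By the usual Gronwall argument \cite{dobrushin}, the solution of \eqref{net} is unique. On bounded intervals it depends continuously on the initial value of $S$ and, in the weak topology, on the initial law of $(\omega,\theta,\dot\theta)$.

A \emph{closure} of dimension $d$ is a substitute for Eq.~\eqref{rot} of the form
\begin{equation}\label{closure}
\dot{\mathbf x}=\mathbf F(\mathbf x,H(t),t),\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^d,\qquad \tilde R=\mathcal R(\mathbf x,H(t),t).
\end{equation}
Here $\mathbf F$ is continuous and locally Lipschitz in $\mathbf x$, and $\mathcal R$ is arbitrary. Fix $h>0$. The closure has error $\delta$ up to time $T$ if, for every prescribed field with $|H|\le h$, its solution exists on $[0,T]$ and $|\tilde R-R|\le\delta$ there, the rotators being at rest at $t=0$. Every such field occurs in the adaptive network, under the bounded stimulus $I=H-SZ$. Let $d(T,\delta)$ be the least dimension of such a closure. The closure may depend on $T,\delta,m,h$ and $g$.

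\paragraph*{Exact mean-field for the KM}
We first recall the case $m=0$ \cite{oa}. The variable $z=e^{i\theta}$ obeys
\begin{equation}\label{ric}
\dot z=i\omega z+\tfrac12\big(H-\bar Hz^2\big).
\end{equation}
This equation preserves the closed unit disc when $\im\omega\ge0$, so its solution is bounded and analytic in $z(0)$ and $\omega$. Averaging over uniform phases and a Lorentzian of center $\omega_0$ and half-width $\Delta$ therefore amounts to setting $z(0)=0$ and $\omega=\omega_0+i\Delta$. Finite Lorentzian mixtures are $L^1$-dense among densities, and for a given field a change of $g$ changes $Z$ by at most its $L^1$ norm. Hence for $m=0$ and $\delta>0$ the dimension $d(T,\delta)$ is bounded in $T$.

For the two equal Lorentzians at $\pm\omega_0$ used in \cite{cmto}, the two copies of \eqref{ric} are linearly stable at zero when $K<\min\{4\Delta,\,2(\Delta^2+\omega_0^2)/\Delta\}$ \cite{martens}. Since $|S-K|\le\alpha\sup R$, the feedback adds only quadratic terms. In this range small stimuli give $\sup R\le C\sup|I|$, however long they last, and the excitation threshold is positive.

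\paragraph*{KM with inertia}
Both conclusions change when the mass is positive.

\begin{theorem}\label{th1}
Let $m>0$, $h>0$ and $0<\delta<1/2$, and let $g$ be any density. There is $c>0$ such that, for all large $T$,
\[
d(T,\delta)\ge c\,\frac{T}{\ln^4T}.
\]
If $4mh\le1$, then also $d(T,\delta)\le CT$ for $T\ge1$. The constants depend on $m,h,\delta,g$.
\end{theorem}

The range of $\delta$ cannot be enlarged, because $\tilde R\equiv1/2$ has error $1/2$.

\begin{theorem}\label{th2}
Let $m>0$ and $0<\delta<1$, let $g$ be any density, and put $C_0=m+2K+\ln(\pi/\delta)$. Assume $\alpha<K$ or $16\varepsilon\alpha^2C_0\le K^3$. For all $\eta,D>0$ there is a stimulus with $|I|\le\eta$, supported in a bounded interval ending at $t=-D$, that takes the network \eqref{net} from rest to $R(0)>1-\delta$. Moreover, the integral of $R^2$ over $\{t\le0:R>\eta\}$ is bounded independently of $\eta$ and $D$.
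\end{theorem}

The last statement shows that the network is nearly asynchronous during most of a long delay $D$. With $\alpha<K$, the theorem applies however far $K$ lies below the synchronization transition.

The upper bound in Theorem~\ref{th1} follows from the order preservation of overdamped pendula \cite{baesens}. With $w=\theta+2m\dot\theta$, Eq.~\eqref{rot} reads
\[
\dot\theta=\frac{w-\theta}{2m},\qquad \dot w=2\omega+2\im[He^{-i\theta}]-\frac{w-\theta}{2m}.
\]
This system is cooperative when $4mh\le1$. Thus $\theta(t)$ is nondecreasing in $\theta(0)$, with variation $2\pi$ per turn. It is also nondecreasing in $\omega$, with variation at most $2(W+h)T$ on $J=[-W,W]$. Choose $J$ with mass at least $1-\delta/3$ and cut it into $n_2$ intervals of equal mass. For one frequency in each interval, simulate $n_1$ rotators with equally spaced initial phases. Their weighted average differs from $Z$ by at most $\delta/3+2\pi/n_1+2(W+h)T/n_2$. This gives a closure of dimension $2n_1n_2=O(T)$.

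\paragraph*{Phase response analysis}
From now on $m>0$. A free rotator has a sinusoidal phase response. We create higher harmonics with a weak detuned \emph{pump} of amplitude $b$, carrying a real modulation $|A(t)|\le b$. Set $H=[b+A(t)]e^{-i\nu t}$, $\varphi=\theta+\nu t$ and $\omega_\nu=\omega+\nu$. Then
\begin{equation}\label{pend}
m\ddot\varphi+\dot\varphi=\omega_\nu-[b+A(t)]\sin\varphi .
\end{equation}
Fix $J=[-W,W]$ and an integer $q\ge1$. Take $\nu>(2q+3)(W+1)$ and let $B=[\nu-W-1,\nu+W+1]$. For $1\le j\le q+1$, the band $jB$ meets no other band $kB$, $k\in\mathbb Z$. We write $\langle\cdot\rangle_J$ for the contribution of $\omega\in J$ to an average.

For $A=0$, $\omega\in J$ and small $b$, Eq.~\eqref{pend} has a stable running cycle. Its Floquet exponent equals the constant divergence $-1/m$. Near a hyperbolic cycle of an analytic planar system there are analytic phase-amplitude coordinates, analytic also in the parameters, in which the flow is linear \cite{huguet}. In these coordinates
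\begin{equation}\label{pa}
\dot\Theta=\Omega+A\,\Gamma(\Theta,r),\qquad \dot r=-r/m+A\,\Xi(\Theta,r).
\end{equation}
At $b=0$ they are $r=\dot\varphi-\omega_\nu$ and $\Theta=\varphi+mr$. Since $|\dot\varphi-\omega_\nu|\le2b$, the rotators never leave the chart, and $\Theta=\varphi+O(b)$. Also $\Omega=\omega_\nu+O(b)$ in $C^1(J)$, so $\Omega$ maps $J$ diffeomorphically into the interior of $B$. Write $\Gamma(\Theta,0)=\sum_k\gamma_k(\omega)e^{ik\Theta}$.

\begin{lemma}\label{harm}
If $\nu$ is large enough and then $b>0$ is small enough, $\gamma_1,\dots,\gamma_{q+1}$ do not vanish on $J$.
\end{lemma}

\begin{proof}
On the cycle write $\varphi=\Theta+u(\Theta)$. Then $\Gamma(\Theta,0)=-Y\sin\varphi$, where $Y=m^{-1}\partial\Theta/\partial\dot\varphi$ solves the adjoint equation $m\ddot Y-\dot Y+bY\cos\varphi=0$. At $b=0$ we have $u=0$ and $Y=1$. By induction, the coefficients of $b^n$ in $u$ and $Y$ are trigonometric polynomials of degree at most $n$.

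The top terms $b^ne^{in\Theta}$ therefore satisfy closed equations, in which $\Omega$, $\sin\varphi$ and $\cos\varphi$ are replaced by $\omega_\nu$, $e^{i\varphi}/2i$ and $e^{i\varphi}/2$. Put $w=ibe^{i\Theta}/(2\omega_\nu)$, $\zeta=im\omega_\nu$ and $\partial=w\,d/dw$. The top parts $U(w)$ of $iu$ and $\mathcal Y(w)$ of $Y$ are the formal series determined by
\[
(\zeta\partial^2+\partial)U=we^U,\qquad(\zeta\partial^2-\partial)\mathcal Y=we^U\mathcal Y,\qquad U(0)=0,\quad\mathcal Y(0)=1 .
\]
The top part of $b\Gamma$ is $\omega_\nu we^U\mathcal Y$. Writing $we^U\mathcal Y=\sum_{j\ge1}G_j(\zeta)w^j$, we obtain
\[
\gamma_j=\omega_\nu\Big(\frac{i}{2\omega_\nu}\Big)^jG_j(im\omega_\nu)\,b^{j-1}+O(b^j).
\]
The recursion divides only by $n(\zeta n\pm1)$. Hence $G_j$ is rational with real poles, and it is positive for real $\zeta>1$. It has finitely many zeros, and $im\omega_\nu$ avoids them for large $\nu$.
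\end{proof}

For example, $G_2=2\zeta/(\zeta^2-1)$, which vanishes at $m=0$. This agrees with the absence of fractional Shapiro steps in Josephson junctions without capacitance \cite{renne}.

\paragraph*{Accumulation of echoes}
Fix a pump as in Lemma~\ref{harm}. The variable $\psi=\Theta-\Omega t$ is constant whenever $A=0$. We steer it by repeating the two-pulse echo of \cite{echo} on separated time scales, keeping track of the total duration. The outcome is a diffusion, as for oscillators under weak common noise \cite{noise}. Let
\[
V(y)=5+4\cos y,\qquad c_q=\int_0^{2\pi}V^q\cos y\,dy\Big/\int_0^{2\pi}V^q\,dy .
\]
Note that $c_q\to1$ as $q\to\infty$.

\begin{lemma}\label{focus}
Let $\vartheta(\omega,\beta)$ be smooth, real and $2\pi$-periodic in $\beta$, and let $\eta>0$. There is $C$ with the following property. Whenever $1\le P\le T_*$, some modulation $|A|\le b$ supported in $[-CT_*,-T_*]$ takes rotators at rest at time $-CT_*$ to a state with
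\[
\big\langle1-\cos[\psi-\vartheta(\omega,\Omega P)]\big\rangle_J\le1-c_q+\eta .
\]
For $P=T_*=1$ one can also require $|\langle e^{i\Theta}\rangle_J|\le\eta+O(b)$ until the modulation ends.
\end{lemma}

\begin{proof}
\emph{One pulse.} Apply $A=\kappa a(t)$ to a rotator on the cycle. Iterating \eqref{pa} twice shows that $\psi$ changes by $\kappa X(\psi)+\kappa^2Q(\psi)+O(\kappa^3)$, with constants depending on $a$ only through $\|a\|_1$. Here
\[
X=\sum_k\gamma_k\hat a(k\Omega)e^{ik\psi},\qquad
Q=\iint_{s<t}a(t)a(s)\big[\Gamma_\Theta^t\Gamma^s+e^{-(t-s)/m}\Gamma_r^t\,\Xi^s\big]ds\,dt,
\]
where $\hat a(\lambda)=\int a(t)e^{i\lambda t}dt$ and a superscript $t$ means evaluation at $(\psi+\Omega t,0)$. The $\psi$-average of the bracket depends only on $t-s$. So the mean of $Q$ is determined by the autocorrelation of $a$, that is, by $|\hat a|$. Centering the pulse at $t_0$ replaces $\psi$ by $\psi+\Omega t_0$ in $X$ and $Q$.

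Regard functions of $\omega\in J$ as functions of $\Omega$, extended smoothly to $B$. By Lemma~\ref{harm} there are smooth $f_q,f_{q+1}$ supported in $B$ with $\gamma_qf_q=2$ and $\gamma_{q+1}f_{q+1}=1$ on $J$. Given a smooth real function $\chi$, and $j=q,q+1$, let $a_j$ be the real pulse with
\[
\hat a_j(j\lambda)=f_j(\lambda)e^{-ij\chi(\lambda)}\qquad(\lambda>0).
\]
Only the harmonics $\pm j$ contribute to its $X$. The sum $\varpi(\omega)$ of the two means of $Q$ is independent of $\chi$. It is smooth, because the autocorrelations are Schwartz functions.

\emph{One round.} Center $a_q$ at $-(q+1)T$ and $a_{q+1}$ at $-qT$, and compose their phase maps. With $\beta=\Omega T$ and $y=\psi-\chi$, the first order terms are
\[
X_q=4\cos[qy-q(q+1)\beta],\qquad X_{q+1}=2\cos[(q+1)y-q(q+1)\beta].
\]
The increment of $\psi$ is $\kappa(X_q+X_{q+1})+\kappa^2(Q_q+Q_{q+1}+X_{q+1}'X_q)+O(\kappa^3)$. For uniform $\beta$, its mean is $\kappa^2[\varpi+(q+1)V'(y)]$ and its mean square is $2\kappa^2V(y)$, up to $O(\kappa^3)$. After the shift $\kappa^2\varpi$ is subtracted, the round acts on smooth functions of $y$ as $1+\kappa^2\mathcal L+O(\kappa^3)$, where
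\begin{equation}\label{gen}
\mathcal L=V\partial_y^2+(q+1)V'\partial_y=V^{-q}\,\partial_y\,V^{q+1}\partial_y .
\end{equation}
This elliptic operator on the circle has invariant density proportional to $V^q$. Hence $e^{\tau\mathcal L}\cos\to c_q$ uniformly as $\tau\to\infty$.

\emph{Many rounds.} Fix $\tau$ large, then $n$ large, and put $\kappa=\sqrt{\tau/n}$. Let
\[
\chi_k=\vartheta(\omega,\Omega P)-(n-k)\kappa^2\varpi ,
\]
and use $\chi_{k-1}$ in round $k=1,\dots,n$. Expanding in Fourier series in $\Omega P$ writes each $a_j$ as a rapidly convergent sum of Schwartz functions shifted by multiples of $P/j$. Its $L^1$ and $L^\infty$ norms are therefore bounded independently of $P$ and $n$, and $|A|\le b$ for large $n$. We cut each pulse off at distance $C'P$ from its center, with $C'$ independent of $P$ and so large that the $L^1$ error is at most $\kappa^2$. This changes only the $O(\kappa^3)$ terms.

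Let $\psi_k$ be the phase after round $k$ and $y_k=\psi_k-\chi_k$. Suppose first that the angles $\beta_k$ of the rounds are independent and uniform. Telescoping with the functions $e^{(n-k)\kappa^2\mathcal L}\cos$ gives
\[
\mathbb E[\cos y_n\,|\,y_0]=(e^{\tau\mathcal L}\cos)(y_0)+O(\tau\kappa).
\]
By the choice of $\tau$ and $n$, this is within $\eta/2$ of $c_q$.

To realize such angles, take $T_k=\Lambda^{n+1-k}T_*$ and $\beta_k=\Omega T_k$, and switch the pump on at $-T_0$. Let $\Lambda\to\infty$. The pulses become ordered and widely separated, so $r=o(1)$ at the start of each. Initially $\psi_0=\Theta(\varphi_0,\omega_\nu)+\beta_0$, with $\varphi_0$ uniform and independent of $\omega$. Up to $o(1)$, then, $\cos y_n$ is a function of $(\varphi_0,\omega,\beta_0,\dots,\beta_n)$. By Gronwall's inequality its Lipschitz constants are $O(P)$ in $\omega$ and $O(1)$ in each $\beta_k$.

We may approximate $g$ in $L^1$ by a continuous function. On an $\omega$-interval where $\beta_0$ makes one turn, the other arguments change $\cos y_n$ by $O(1/\Lambda)$. So $\beta_0$ can be replaced by an independent uniform angle. The same then holds for $\beta_1,\dots,\beta_n$ in succession. The total error is $o(1)$, uniformly in $P\le T_*$. This proves the first claim with $C=\Lambda^{n+1}$.

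Now let $P=T_*=1$. Before the first round, $\Theta=\varphi_0+\Omega(t+T_0)+O(b)$, so $\langle e^{i\Theta}\rangle_J=O(b)$. From the start of round $k$ to the start of the next, or to the end of the modulation if $k=n$, we have
\[
\Theta=\psi_{k-1}+\Omega t+O(\kappa),\qquad \Lambda/2\le|t|\le(q+2)T_k .
\]
Averaging over $\beta_0,\dots,\beta_{k-1}$ as above gives $\langle e^{i\Theta}\rangle_J=\int_JgF_ke^{i\Omega t}d\omega+O(\kappa)+o(1)$, where $F_k$ is bounded and independent of $\Lambda$. The integral tends to zero by the Riemann--Lebesgue lemma.
\end{proof}

\paragraph*{Perturbation analysis of a frequency comb}
Information will be written by many weak tones acting together, each of which shifts the frequencies of nearby rotators. Let $P$ be large and put $\sigma=2\pi/P$, $\ell=\ln P$ and $\kappa=c_0/\ell^2$. Given numbers $p_j\in[-1,1]$, we apply
\begin{equation}\label{comb}
A(t)=\kappa\sigma\sum_{j\sigma\in B}\sqrt{1+p_j}\,\cos(j\sigma t)\qquad\text{for a time}\quad T_c=\frac{M}{\kappa^2\sigma}.
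\end{equation}
Here $M,c_0>0$ are constants, so $|A|=O(\kappa)$ and $T_c=O(P\ln^4P)$. In the following, $E$ is a smooth real function on $J\times B$ that depends only on the pump, and
\begin{equation}\label{shift}
\Sigma[p]=M\sigma\sum_{j\sigma\in B}p_j\Big[E(\omega,j\sigma)-\frac{|\gamma_1(\omega)|^2}{2(\Omega-j\sigma)}\Big].
\end{equation}

\begin{lemma}\label{store}
Fix the pump and $\eta>0$. There are a function $E$, a constant $C$ and sets $J_P\subset J$ such that the following holds for any $M,c_0$ and all large $P$. The set $J\setminus J_P$ has mass at most $3\eta$. For every $p$, every $\omega\in J_P$ and every initial phase, the comb changes $\psi$ by $\Sigma[1+p]$, with an error at most $CMc_0$.
\end{lemma}

\begin{proof}
We look for an approximately invariant torus $\Theta=\phi+u(\phi,t)$, $r=s(\phi,t)$, with $\dot\phi=\Omega+\Omega_1$. With $\mathcal D=\partial_t+(\Omega+\Omega_1)\partial_\phi$, invariance means
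\begin{equation}\label{torus}
\Omega_1+\mathcal Du=A\,\Gamma(\phi+u,s),\qquad(\mathcal D+1/m)s=A\,\Xi(\phi+u,s).
\end{equation}
For $F=\sum F_{kj}e^{i(k\phi+j\sigma t)}$ we use the algebra norm $\|F\|=\sum|F_{kj}|e^{\rho|k|}$. Here $\rho>0$ is smaller than the width of analyticity of $\Gamma$ and $\Xi$. By their Taylor series, $\Gamma(\phi+u,s)$ and $\Xi(\phi+u,s)$ are analytic functions of small $(u,s)$ in this algebra, with bounds independent of $P$.

Put $k_*=\lceil2\ell/\rho\rceil$. Let $J_P$ be the set where $\operatorname{dist}(k\Omega,\sigma\mathbb Z)\ge\eta\sigma/k_*$ for $1\le k\le k_*$. This removes a fraction at most $2\eta$ of every $\Omega$-interval of length $\sigma$, hence a mass at most $2\eta+o(1)$.

Let $\omega\in J_P$ and $|\Omega_1|\le\eta\sigma/(2k_*^2)$. Let $\Pi$ keep the modes with $|k|\le k_*$ and $(k,j)\ne(0,0)$. On these modes the divisors $\lambda_{kj}=k(\Omega+\Omega_1)+j\sigma$ have modulus at least $\eta\sigma/(2k_*)$. For fixed $k$ they are spaced by $\sigma$, so the sum of $1/|\lambda_{kj}|$ over those with $|\lambda_{kj}|\le1$ is $O(\ell/\sigma)$.

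The comb has $O(1/\sigma)$ Fourier coefficients $A_j$, each of modulus at most $\kappa\sigma$. Therefore
\begin{equation}\label{two}
\sum_ke^{\rho|k|}\sup_j|(AF)_{kj}|\le\kappa\sigma\|F\|,\qquad\|AF\|\le C\kappa\|F\| .
\end{equation}
Using the first bound where $|\lambda_{kj}|\le1$ and the second elsewhere, we get $\|\mathcal D^{-1}\Pi(AF)\|\le C\kappa\ell\|F\|$. Also $\|(\mathcal D+1/m)^{-1}(AF)\|\le C\kappa\|F\|$. Since $\kappa\ell\to0$, the contraction principle solves
\[
u=\mathcal D^{-1}\Pi\big[A\Gamma(\phi+u,s)\big],\qquad s=(\mathcal D+1/m)^{-1}\big[A\,\Xi(\phi+u,s)\big].
\]
The solution is real, is continuous in $\Omega_1$, and has $\|u\|+\|s\|=O(\kappa\ell)$.

The mean mode requires $\Omega_1=[A\Gamma(\phi+u,s)]_{00}$. The term $A\Gamma(\phi,0)$ has zero mean, so by \eqref{two} the right side is $O(\kappa^2\sigma\ell)=o(\sigma/k_*^2)$. The intermediate value theorem gives a solution $\Omega_1$ of this size. Equations \eqref{torus} now hold except for the modes $|k|>k_*$ of the first one, whose sum is $O(e^{-\rho k_*})=O(P^{-2})$.

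To compute $\Omega_1$, insert the first iterates of $u$ and $s$, which are accurate to $O(\kappa^2\ell^2)$. This gives
\[
\Omega_1=\sum_{k,j}|A_j|^2\Big[-\frac{k|\gamma_k|^2}{\lambda_{kj}}+\frac{(\Gamma_r)_{-k}\,\Xi_k}{i\lambda_{kj}+1/m}\Big]+O(\kappa^3\ell^2\sigma),
\]
with Fourier coefficients taken at $r=0$. Dropping $\Omega_1$ from the divisors costs only $O(\kappa^4\ell^3\sigma)$. Because the bands are separated, the only small divisors left are $\pm(\Omega-j\sigma)$ with $j\sigma\in B$. They give the singular term of \eqref{shift}, and the other terms define $E$. Hence $\Omega_1T_c=\Sigma[1+p]+O(M\kappa\ell^2)$, and $\kappa\ell^2=c_0$.

Finally, write a true solution as $\Theta=\phi+u(\phi,t)$, $r=s(\phi,t)+z$. This is possible because $u_\phi=O(\kappa\ell)$. Subtracting the torus equations from \eqref{pa} yields
\[
\dot\phi-\Omega-\Omega_1=O(\kappa|z|+P^{-2}),\qquad\dot z=-z/m+O(\kappa|z|+P^{-2}).
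\]
So $z$ decays exponentially to $O(P^{-2})$. During the comb, $\psi$ changes by $\Omega_1T_c+O(\kappa\ell+T_cP^{-2})$, and the last term tends to zero.
\end{proof}

\paragraph*{Dimension of the mean-field model}
We now prove the lower bound in Theorem~\ref{th1}. Fix a small $\eta>0$. Choose $J$ with mass at least $1-\eta$, and $q$ with $1-c_q\le\eta^2$. Then choose a pump as in Lemma~\ref{harm}, with $2b\le h$ and $|\Theta-\varphi|\le\eta$. The constants $M$, $c_0$ and $c_1$ will be fixed in this order, with $CMc_0\le\eta$ in Lemma~\ref{store}, and then $P\to\infty$. Suppose that a closure has dimension $d\le c_1P$.

\emph{The messages.} For $\xi$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, the polynomial $\sum_{i=0}^d\xi_ij^i$ vanishes for at most $d$ of the comb indices $j$. Multiply it by a large constant and clip its values to $[-1,1]$. By compactness of the sphere, this gives a continuous odd map $\xi\mapsto p(\xi)$ with $|p_j(\xi)|=1$ for all but at most $d$ indices.

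\emph{The protocol.} The partial fraction expansion of the cotangent gives $\Sigma[2]=\Sigma_0(\omega,\Omega P)+o(1)$, where
\[
\Sigma_0(\omega,\beta)=-M\pi|\gamma_1|^2\cot(\beta/2)+\text{a smooth function of }\omega .
\]
Let $\vartheta$ be smooth and equal to $-\Sigma_0$ when $\operatorname{dist}(\beta,2\pi\mathbb Z)\ge\eta$. We shift the time origin to the end of the protocol and keep the pump on during three stages.
\begin{enumerate}
\item Apply Lemma~\ref{focus} with this $\vartheta$, tolerance $\eta^2$ and $T_*=2T_c$.
\item On $[-2T_c,-T_c]$, write the message $\xi$ with the comb $p(\xi)$.
\item On $[-T_c,0]$, test it against a second message $\xi'$ with the comb $-p(\xi')$.
\end{enumerate}
The field satisfies $|H|\le h$, and the total duration is $O(P\ln^4P)$. At $t=0$ we have $|\theta-\psi|\le\eta$ on $J$. The two combs add $\Sigma[2+p(\xi)-p(\xi')]$ to $\psi$, and the first stage cancels $\Sigma[2]$. Lemmas~\ref{focus} and \ref{store} thus give
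\begin{equation}\label{read}
Z(0)=\int_Jg(\omega)\,e^{i\Sigma[p(\xi)-p(\xi')]}\,d\omega+O(\eta),
\end{equation}
with an absolute implied constant. In particular $R(0)\ge1-O(\eta)$ when $\xi=\xi'$.

\emph{Opposite messages.} Let $\xi=-\xi'$, so that the phase in \eqref{read} is $2\Sigma[p(\xi)]$. Consider a cell $\Omega=(j+y)\sigma$, $0<y<1$, with $|p_j|=1$. Up to a constant, and to an error $o(1)$ away from the endpoints, the phase equals $-M|\gamma_1|^2f(y)$. Here $\gamma_1$ is frozen at its value in the cell, and
\[
f'(y)=-\sum_lp_{j+l}\,(y-l)^{-2}.
\]
Consider all such functions with coefficients in $[-1,1]$ and $|p_j|=1$. They form a compact family of analytic functions on $(0,1)$, and none vanishes identically, because of the pole at $y=0$. Integrating by parts away from the zeros and the endpoints shows that $\int_0^1e^{-iM|\gamma_1|^2f}dy\to0$ as $M\to\infty$, uniformly over the family. Fix $M$ so that this integral has modulus at most $\eta$.

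The remaining cells have total length at most $d\sigma\le2\pi c_1$, so their mass is at most $\eta$ if $c_1$ is small. Approximating $g$ by a continuous function and summing over the cells, we find $R(0)=O(\eta)$ for large $P$.

\emph{The closure confuses them.} The state $\mathbf x(-T_c)\in\mathbb R^d$ is a continuous function of $\xi\in\mathbb S^d$. By the Borsuk--Ulam theorem it takes the same value at two points $\pm\xi'$. Use this $\xi'$ in the third stage. The closure then makes the same prediction for $\xi=\xi'$ and $\xi=-\xi'$, whereas the true values of $R(0)$ differ by $1-O(\eta)$. For small $\eta$ this exceeds $2\delta$.

Hence error $\delta$ up to a time $C P\ln^4P$ requires $d>c_1P$, which proves Theorem~\ref{th1}. \hfill$\square$

The bound also holds for closures that involve finitely many derivatives of $H$ and are tested only on smooth fields. It suffices to multiply the fields above by a smooth cutoff that vanishes in very short intervals around the switching times.

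\paragraph*{Dynamics of the adaptive KMI network}
Theorem~\ref{th2} requires a further argument, because a weak stimulus cannot compensate the coupling once $R$ is large. We first construct a self-consistent event that emerges from incoherence, and then reach it from rest. The first step uses action minimizers, in the spirit of \cite{mather}.

\begin{lemma}\label{action}
Let $L\ge1$, and let $H$ be continuous on $[-L,0]$ with $|H|\le K$. For each $\omega$, Eq.~\eqref{rot} has a solution with $\dot\theta(-L)=\omega$, $\cos\theta(0)\ge\cos\delta$ and $\int_{-L}^0\re[He^{-i\theta}]dt\le C_0$.
\end{lemma}

\begin{proof}
For each prescribed $\theta(0)\in[-\delta,\delta]$, minimize
\[
\int_{-L}^0e^{t/m}\Big\{\frac m2(\dot\theta-\omega)^2+\re[He^{-i\theta}]\Big\}dt
\]
with the left endpoint free. A minimizer exists and solves \eqref{rot} with $\dot\theta(-L)=\omega$. Put $c(t)=\re[He^{-i\theta}]$. The derivative $u=\partial\theta(t)/\partial\theta(-L)$ solves $m\ddot u+\dot u+cu=0$, with $u(-L)=1$ and $\dot u(-L)=0$. Jacobi's necessary condition gives $u>0$ on $[-L,0)$.

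Thus the initial phases with $u\ge0$ and $\cos\theta(0)\ge\cos\delta$ form a closed subset of the circle whose image covers an arc of length $2\delta$. One of them has $u(0)\ge\delta/\pi$, and then $u>0$ throughout. The ratio $\lambda=\dot u/u$ satisfies $m\dot\lambda+m\lambda^2+\lambda+c=0$ with $\lambda(-L)=0$. Hence $\lambda\le K$, and $u\ge e^{-K}\delta/\pi$ on $[-1,0]$. With $w=\min(1,-t)$, integration by parts gives
\[
\int w^2c=\int\big(2mw\dot w\lambda-mw^2\lambda^2-w^2\lambda\big)\le m\int\dot w^2+\int2w\dot w\ln u\le m+K+\ln\frac\pi\delta .
\]
The remaining part, $\int(1-w^2)c$, is at most $K$.
\end{proof}

\begin{lemma}\label{prep}
Let $\mu$ be a law of $(\omega,\theta)$ with marginal $g$. There are fields $H_n$ on bounded intervals ending at $t=0$, with $\sup|H_n|\to0$, that take the rotators from rest to laws converging weakly to $\mu$. They can be chosen so that
\[
\limsup_n\,\sup_{t\le0}R_n(t)\le\sup_{t\le0}\Big|\int e^{i(\theta+\omega t)}d\mu\Big| .
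\]
\end{lemma}

\begin{proof}
Write $\mu$ as the law of $(\omega,\Psi(\omega,\beta))$ with $\beta$ an independent uniform angle. By approximation in measure we may assume that $\Psi$ is smooth, real and periodic in $\beta$. Put $\vartheta(\omega)=\Psi(\omega,n\omega^2)$. By van der Corput's lemma, $\int fe^{i(kn\omega^2+\omega t)}d\omega\to0$ uniformly in $t$, for $f\in L^1$ and $k\ne0$. Expanding in Fourier series in $\beta$, we see that the law of $(\omega,\vartheta)$ tends to $\mu$. Likewise $\int ge^{i(\vartheta+\omega t)}d\omega$ tends to $\int e^{i(\theta+\omega t)}d\mu$ uniformly in $t$.

For fixed $n$, apply Lemma~\ref{focus} to $\vartheta$ with $P=T_*=1$. Take $W$ and $q$ large, then $b$ and $\eta$ small, and keep the pump on until $t=0$. Then $\theta(0)$ is close to $\vartheta$ in probability, and $R$ is small until the modulation ends. Afterwards $Z(t)$ is uniformly close to $\int_Jge^{i[\vartheta+(\Omega-\nu)t]}d\omega$. As $b\to0$ we have $\Omega-\nu\to\omega$ in $C^1$. A change of variable shows that this integral tends to $\int_Jge^{i(\vartheta+\omega t)}d\omega$ uniformly in $t$.
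\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $S_0=K-\alpha$ if $\alpha<K$, and $S_0=K/2$ otherwise. We may assume $8\alpha\eta\le K$. Choose a Lipschitz function $\Phi(t,R)\in[0,1]$ that equals $1$ if $t\ge-D$ or $R\ge2\eta$, and equals $0$ if both $t\le-D-1$ and $R\le\eta$. Consider the auxiliary network with field
\[
H=\Phi(t,R)\max(S,S_0)\,Z ,
\]
started at $t=-L$ with $S=K$ and $\dot\theta=\omega$. A law $\mu$ of $(\omega,\theta(-L))$ with marginal $g$ determines a field $H_\mu$. This field depends continuously on $\mu$ and satisfies $|H_\mu|\le K$.

To $\mu$ assign the set of laws with marginal $g$ whose response $Z'$ to the prescribed field $H_\mu$ satisfies
\[
\re Z'(0)\ge\cos\delta,\qquad\re\int_{-L}^0H_\mu\bar Z'\,dt\le C_0 .
\]
This set is convex. It is nonempty by Lemma~\ref{action}, since the least admissible initial phase in $[0,2\pi]$ is a measurable function of $\omega$. The correspondence has a closed graph, and the laws with marginal $g$ form a compact convex set. Under these hypotheses the Kakutani--Fan--Glicksberg theorem \cite{glicksberg} gives a fixed point. For it $Z'=Z$, so
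\begin{equation}\label{budget}
R(0)\ge\cos\delta,\qquad\int\Phi R^2dt\le C_0/S_0 .
\end{equation}

Let $L\to\infty$. The bounds $|\dot\theta-\omega|\le K$ and $|\ddot\theta|\le2K/m$ make the laws of the trajectories tight. A subsequence converges to a solution of the auxiliary network on $(-\infty,0]$, marked by a star, which satisfies \eqref{budget}. By the Cauchy--Schwarz inequality,
\[
K-S^*=\varepsilon\alpha\int_{-\infty}^te^{-\varepsilon(t-s)}R^*ds\le\min\Big\{\alpha,\;2\alpha\eta+\alpha\sqrt{\frac{\varepsilon C_0}{2S_0}}\Big\}\le K-S_0 .
\]
Hence it solves \eqref{net} with the stimulus $I^*=(\Phi-1)S^*Z^*$. This stimulus is bounded by $2K\eta$ and vanishes for $t\ge-D$.

For $t\le-D-1$ we have $|H^*|\le K\Phi R^{*2}/\eta$, so $H^*$ is integrable. Therefore $\theta^*(t)-\omega t$ converges uniformly to a limit $\psi^*$ as $t\to-\infty$, and \eqref{duh} holds with $t_0=-\infty$. By the Riemann--Lebesgue lemma, $\langle e^{i(\psi^*+\omega t)}\rangle$ and $Z^*(t)$ tend to zero as $t\to-\infty$.

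Now start from rest. Use Lemma~\ref{prep} to approach, at a time $-L$, the law of $(\omega,\psi^*-\omega L)$, and then apply the field $H^*$ on $[-L,-D]$. Let $n\to\infty$ and then $L\to\infty$. Before $-L$, both $H$ and $Z$ become uniformly small. On $[-L,-D]$, Gronwall's inequality in \eqref{duh} gives
\[
\limsup_n\,\sup|Z-Z^*|\le e^{\|H^*\|_1}\int_{-\infty}^{-L}|H^*|\,dt\longrightarrow0 .
\]
So $Z\to Z^*$ and $S\to S^*$ uniformly up to time $-D$, and the law of the rotators at that time converges.

The stimulus $I=H-SZ$ produces this evolution in the network \eqref{net}, and eventually $|I|\le(2K+1)\eta$. Set $I=0$ after $-D$. By continuity on $[-D,0]$ we eventually have $R(0)>1-\delta$, since $\cos\delta>1-\delta$, and $|R-R^*|\le\eta$ for all $t\le0$. Then \eqref{budget} bounds the integral of $R^2$ over $\{t\le0:R>3\eta\}$ by $9C_0/(4S_0)$. Replacing $\eta$ by $\eta/(2K+3)$ ends the proof.
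\end{proof}

\paragraph*{Conclusions}
The reduction used in \cite{cmto} has a fixed dimension and is valid for every field and all times. For noiseless rotators with inertia no closure shares these properties, even approximately. Any fixed truncation of the cumulant hierarchy, like any other closure of fixed dimension, has a worst-case error in $R$ of at least $1/2$ over unbounded times. When $4mh\le1$, the dimension needed for a smaller fixed error grows linearly with the time horizon, up to a factor $\ln^4T$. We have not removed this factor, and we have no matching upper bound for $4mh>1$.

In the adaptive network, under the assumptions of Theorem~\ref{th2}, the same memory removes the amplitude threshold for external fields. A reduced model that responds weakly to all weak stimuli therefore misses events of almost complete synchronization. The theorem does not control how long these events last, and its condition on the feedback is not met by the values $\alpha=30$, $\varepsilon=0.01$ simulated for the KMI in \cite{cmto}.

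Both results concern specially designed fields, and the constants have not been estimated. They leave room for reductions that hold for limited times at small mass, in the presence of noise, or only on the attractors of the unstimulated network.

\end{document}
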